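# The Exact Risk of Nonlinear Echo State Networks at Every Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the generalization error of nonlinear reservoir computers whose readout is fitted by ridge regression to a single trajectory, in the limit where the numbers of neurons, input channels, and observations grow proportionally. The main result covers echo state networks with a Gaussian reservoir matrix of any spectral radius, dense or sparse input masks, and inputs and targets that are nonlinear causal Bernoulli shifts of finite order. It requires neither contractivity nor the echo state property. The same risk formula holds for arbitrary contractive reservoirs driven by Lipschitz shifts of Gaussian innovations. For serially independent inputs and sparse masks, the formula reduces to a recursion for two scalar sequences. This recursion identifies the nonlinear targets that are learned and shows that, for weak inputs, memory is longest at the mean-field edge of chaos.

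## 1. Introduction

A reservoir computer feeds a signal to a large recurrent network with fixed, usually random, weights and fits only a linear readout (Jaeger, 2001; Maass et al., 2002). Its user chooses the size of the network, the spectral radius, the input scaling, and a ridge penalty. A basic task for the theory is to say what error these choices produce.

Gonon, Grigoryeva, and Ortega (2020) proved uniform bounds on the generalization gap of reservoir systems with dependent inputs, with hyperparameter selection among their motivations. Their bounds need a contractive reservoir. For an echo state network with $N$ neurons and independent Gaussian weights, their hypothesis forces a spectral radius of order $(N\log N)^{-1/2}$, while practitioners use values near or above one. Moreover, when $N$ is comparable to the sample size the gap does not vanish, and comparing hyperparameters requires its value.

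Exact values are known in other settings. For static random features they are due to Louart et al. (2018), Mei and Montanari (2022), and Hu and Lu (2023). Couillet et al. (2016) treat linear echo state networks. Moakher et al. (2025) use independent training sequences, obtain explicit formulas for linear networks, and leave the nonlinear case open. Atanasov et al. (2024) and Lahiry and Tieplova (2026) analyze ridge regression with correlated Gaussian or autoregressive designs, and Mallory et al. (2025) prove universality for logistic regression under block dependence and mixing.

For nonlinear random networks, mean-field theory describes single neurons and predicts a transition to chaos (Sompolinsky et al., 1988; Molgedey et al., 1992). Moynot and Samuelides (2002) justify it over fixed time horizons. Shen and Hu (2025) proposed that the population covariance is that of a linear network, and Clark (2026) derived this by the cavity method. The population covariance is not enough for our purpose. The readout is fitted to a sample that is dependent, non-Gaussian, and of length proportional to $N$, and in the chaotic phase perturbations of this sample are expected to grow exponentially in time.

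The main contribution of this paper is *an exact formula for the risk of a nonlinear random echo state network trained on one trajectory, valid at every spectral radius*. We first show that ridge regression depends only on how quadratic forms of the near future concentrate given the past. We then prove that the network has this property and keeps it along the whole sample. The result is asymptotic and concerns high-dimensional inputs. For the random networks we assume independent channels, a sign symmetry, and no bias or leak.

The remaining sections are as follows.

- Section 2 fixes notation and describes two families of reservoirs.
- Section 3 defines the risk and states the assumptions on the signals.
- Section 4 gives the risk formula, its application to echo state networks, and explicit learning curves.
- Section 5 contains the proofs.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. For a square matrix of any size, $\tau(M)=N^{-1}\operatorname{tr}M$. For functions of a frequency $\omega$, $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f$. Matrices of order $N+d$ have blocks indexed by $x$ and $y$. The positive constants $C,c$ do not depend on the dimensions and may change from line to line. The letter $\zeta$ without indices denotes a standard normal variable independent of everything else.

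### 2.2 Families of reservoir systems

**Contractive reservoirs.** The state $X_t\in\mathbb R^N$ is the stationary solution of $X_t=F(X_{t-1},Z_t)$, where
$$\|F(x,z)-F(x',z')\|\le e^{-c}\|x-x'\|+C\|z-z'\|.$$

**Random echo state networks.** There are $d$ input channels $Z_t^j\in\mathbb R^r$ and $N=md$ neurons, with $m,r$ fixed. The state satisfies
$$X_t=\sigma(AX_{t-1}+\mathbf CZ_t),\qquad X_0=0,\qquad \mathbf C=I_d\otimes\mathbf C_0+\mathbf C_1. \tag{1}$$
The entries of $A$ and $\mathbf C_1$ are independent centered Gaussians with variances $g^2/N$ and $s^2/d$, where $g>0$ and $s\ge0$. The spectral radius of $A$ tends to $g$. The $m\times r$ matrix $\mathbf C_0$ is fixed.

The choice $\mathbf C_0=0$ is the dense Gaussian input mask. The choice $s=0$ is a sparse mask in which each neuron reads one channel, as in Lu et al. (2017).

The activation $\sigma$ is odd, bounded, nonconstant, concave on $[0,\infty)$, and has three bounded continuous derivatives. The main example is $\tanh$.

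## 3. The learning problem

### 3.1 Training and risk

Given targets $Y_t\in\mathbb R^d$ and a fixed $\lambda>0$, set
$$\widehat R_n(W)=\frac1{nd}\sum_{t=1}^n\|WX_t-Y_t\|^2,\qquad \widehat W=\arg\min_W\Big\{\widehat R_n(W)+\frac\lambda d\|W\|_F^2\Big\}.$$
The **risk** of a deterministic readout is $R(W)=\mathbb E\widehat R_n(W)$, with the reservoir weights held fixed. Thus $R(\widehat W)$ is the expected error of the trained network on a fresh trajectory. For stationary states it is the classical statistical risk. Throughout, $n\to\infty$, $N/n\to\gamma\in(0,\infty)$, and $c\le d/N\le C$.

### 3.2 Input and target processes

The first assumption is used for contractive reservoirs and the second for (1).

**Assumption 1.** $(Z_t,Y_t)=G(\xi_t,\xi_{t-1},\dots)$, where the $\xi_t$ are independent standard Gaussian vectors of any dimension and $\|G(\xi)-G(\xi')\|\le C\sum_{k\ge0}e^{-ck}\|\xi_{-k}-\xi'_{-k}\|$.

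**Assumption 2.** For a fixed $p$,
$$Z^j_t=G^z(\xi^j_t,\dots,\xi^j_{t-p}),\qquad Y^j_t=G^y(\xi^j_t,\dots,\xi^j_{t-p}),$$
where the $\xi_t^j$ are standard Gaussian vectors of fixed dimension, independent of each other and of the weights. The fixed maps $G^z,G^y$ are $C^2$ with bounded first and second derivatives, $G^z$ is odd, and $\mathbb EY_t^j=0$. The pair $(sZ_t^j,\mathbf C_0Z_t^j)$ is not identically zero.

Assumption 2 allows uniformly distributed inputs, nonlinear moving averages, noisy nonlinear targets, and forecasting tasks.

### 3.3 Effective spectra

Let $U_t=(X_t,Y_t)$. Let $S(\omega)=\sum_h\Gamma_he^{-ih\omega}$ be positive semidefinite, with real coefficients satisfying $\|\Gamma_h\|\le Ce^{-c|h|}$. Both $U$ and $S$ depend on $n$.

**Definition 1.** The process $U$ has **effective spectrum** $S$ if it is adapted to a filtration $(\mathcal F_t)$ and the following hold.

(i) $\mathbb E\|U_t\|^2\le CN$, and $\|\sum_{t\le n}Y_tY_t^\top\|\le Cn$ with probability tending to one.

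(ii) For all $k,l\ge1$,
$$\limsup_{n\to\infty}\ \sup_{0\le t\le n}\ \sup_\Theta\ \frac1N\,\mathbb E\big|U_{t+l}^\top\Theta U_{t+k}-\operatorname{tr}(\Theta\Gamma_{k-l})\big|\le Ce^{-c\min(k,l)}, \tag{2}$$
where $\Theta$ ranges over $\mathcal F_t$-measurable matrices with $\|\Theta\|\le1$.

This definition does not ask trajectories with the same input to approach each other.

## 4. Main Results

### 4.1 A risk formula in the frequency domain

For $H\succeq0$ let $q_H(W)=d^{-1}\operatorname{tr}([-W,I]\,H\,[-W,I]^\top)$. Consider the following equations for even continuous functions $\eta\ge1$ and $\chi$:
$$\eta(\omega)=1+\frac1n\operatorname{tr}\big(S_{xx}(\omega)Q\big),\qquad Q=\big(\lambda I+\langle S_{xx}/\eta\rangle\big)^{-1}, \tag{3}$$
$$\chi(\omega)=1+\frac{\operatorname{tr}\big(S_{xx}(\omega)\,Q\,\langle\chi S_{xx}\rangle\, Q\big)}{n\,\eta(\omega)^2}. \tag{4}$$
Define
$$\mathcal R(S)=q_{\langle\chi S\rangle}\big(\langle S_{yx}/\eta\rangle Q\big).$$

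**Theorem 2.** *Equations (3) and (4) have unique solutions. If $U$ has effective spectrum $S$, then $R(\widehat W)-\mathcal R(S)\to0$ in probability.*

**Corollary 3.** *Consider any contractive reservoir under Assumption 1, and center states and targets at their means. Then $R(\widehat W)-\mathcal R(S)\to0$ in probability, where $S$ is the spectral density of $(X_t,Y_t)$.*

### 4.2 Echo state networks at every spectral radius

The effective spectrum of (1) comes from a computation on one channel. Let $(z_t,y_t)$ be a copy of $(Z_t^1,Y_t^1)$ and put $u_t=\mathbf C_0z_t\in\mathbb R^m$. Let $a^1,\dots,a^m$ be independent centered stationary Gaussian sequences, independent of $(z,y)$, whose common autocovariance solves
$$v_h=s^2\,\mathbb E[z_h^\top z_0]+\frac{g^2}m\sum_{i=1}^m\mathbb E\big[\sigma(a^i_h+u^i_h)\,\sigma(a_0^i+u_0^i)\big]. \tag{5}$$
This is one scalar equation for $v_0$ and then one for each lag. Put
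$$\mu_i=\mathbb E\sigma'(a_0^i+u_0^i),\qquad w_t^i=\sigma(a_t^i+u_t^i)-\mu_ia_t^i,\qquad \rho^2=\frac{g^2}m\sum_i\mu_i^2,$$
and let $D_0=\operatorname{diag}(\mu_i)$ and $D=I_d\otimes D_0$.

**Lemma 4.** *For every $g>0$, the system (5) has a unique solution with $|v_h|\le v_0$. It is an autocovariance sequence, it vanishes for $|h|>p$, and $\rho<1$.*

Stack $d$ independent copies of $(w,z,y)$ into $(w^\circ,Z^\circ,Y^\circ)$ and consider the stationary solution of
$$X^\circ_t=DAX^\circ_{t-1}+D\mathbf C_1Z^\circ_t+w^\circ_t. \tag{6}$$
It exists with probability tending to one over the weights, by Lemma 8 below. Let $S^\circ$ be the spectral density of $(X^\circ,Y^\circ)$ given the weights. It is obtained from the spectral density of the single channel $(w,z,y)$ through the transfer matrix $(I-e^{-i\omega}DA)^{-1}$.

**Theorem 5.** *Under Assumption 2, for every $g>0$, $\gamma>0$, and $\lambda>0$, the network (1) satisfies*
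$$R(\widehat W)-\mathcal R(S^\circ)\longrightarrow0$$
*in probability over the weights and the training sample.*

The theorem includes $g\sigma'(0)>1$, where the echo state property fails (Jaeger, 2001), and the whole phase in which mean-field theory predicts chaos.

If $\mathbf C_0=0$, then $w$ is independent of $(z,y)$, and the network performs like a noisy linear reservoir. If $\mathbf C_0\ne0$, then $w$ carries nonlinear features of the input, which the recurrent matrix stores.

### 4.3 Explicit learning curves

Suppose that $s=0$ and that $Z_t^j$ depends only on $\xi_t^j$. The target may still have memory. Put
$$f(u)=\mathbb E\sigma(u+\sqrt{v_0}\,\zeta)\ \text{ componentwise},\qquad \Lambda=\mathbb E[w_0w_0^\top],\qquad \beta_j=\mathbb E[f(u_0)\,y_j].$$
For $\kappa>0$ and $J\ge p$, consider the system with $\kappa_0=\kappa$, $T_{J+1}=0$, and, for $0\le j\le J$,
$$Q_j=\big(\Lambda+\kappa_jI+g^2T_{j+1}D_0^2\big)^{-1},\qquad \kappa_{j+1}=\frac m{g^2\operatorname{tr}(D_0^2Q_j)},\qquad T_j=\kappa_j-\frac{\kappa_j^2}m\operatorname{tr}Q_j. \tag{7}$$

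**Theorem 6.** *The system (7) has a unique positive solution. The limits*
$$T(\kappa)=\lim_{J\to\infty}T_0,\qquad \mathcal M(\kappa)=\lim_{J\to\infty}\sum_{j=0}^p\beta_j^\top Q_j\beta_j$$
*exist and are smooth, and $\kappa=\lambda+\gamma T(\kappa)$ has a unique positive root. At this root, in probability,*
$$R(\widehat W)\to R_*:=\frac{\mathbb Ey_0^2-\mathcal M(\kappa)+\kappa\mathcal M'(\kappa)}{1-\gamma T'(\kappa)},\qquad \widehat R_n(\widehat W)\to\frac{\lambda^2}{\kappa^2}R_*. \tag{8}$$

The generalization gap therefore tends to $(1-\lambda^2/\kappa^2)R_*$. The target enters only through its variance and its additive components $\mathbb E[y_j\mid z_0]$. Interactions between different times act as noise at every spectral radius.

Nonlinear additive targets can be learned. For example, take $m=r=1$ and Gaussian $z_t$, and let $y_t$ be the residual of $f(u_{t-j})$ after linear regression on $z_{t-j}$. No linear reservoir beats the zero predictor on this task, while (8) gives $R_*<\mathbb Ey_0^2$ for small $\gamma$.

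**Corollary 7.** *In the setting of Theorem 6, let $R_j$ be the limiting risk for the delay task $y_t=F(z_{t-j})$, where $\mathbb E[f(u_0)F(z_0)]\ne0$. Then $R_j$ has a limit $R_\infty$, and $R_\infty-R_j$ lies between two positive multiples of $\rho^{2j}$.*

*Let moreover $\sigma=\tanh$, $m=r=1$, $\mathbb Ez_0^2=1$, and $\mathbf C_0=\varepsilon\to0$. Then every spectral radius that maximizes $\rho$ satisfies*
$$g=1+(3\varepsilon^2/4)^{1/3}(1+o(1)),$$
*and $g^2\mathbb E\sigma'(a_0+u_0)^2$ crosses one at a point with the same expansion.*

The last condition is the mean-field threshold for chaos of Molgedey et al. (1992). Mean-field calculations of memory near this threshold appear in Toyoizumi and Abbott (2011) and Haruna and Nakajima (2019).

## 5. Appendices

### 5.1 Preliminary results

We use the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013). We also use the Gaussian covariance identity: if $\xi,\xi'$ are independent standard Gaussian vectors and $\xi^\alpha=\alpha\xi+\sqrt{1-\alpha^2}\,\xi'$, then
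$$\operatorname{Cov}(\phi(\xi),\psi(\xi))=\int_0^1\mathbb E\big[\nabla\phi(\xi^\alpha)\nabla\psi(\xi)^\top\big]\,d\alpha, \tag{9}$$
where $\nabla$ is the Jacobian. For random vectors,
$$\|\mathbb E[xy^\top]\|_1\le(\mathbb E\|x\|^2\,\mathbb E\|y\|^2)^{1/2}. \tag{10}$$

Under either assumption, the centered matrix $(Y_1,\dots,Y_n)$ is a $C$-Lipschitz function of the innovations in Frobenius norm, by Young's convolution inequality. Concentration and a union bound over nets of the two unit spheres show that its norm is at most $C\sqrt n$ with probability tending to one. This gives the second part of Definition 1(i).

### 5.2 Proof of Theorem 2

We replace a deterministic matrix by the data, one block at a time and in chronological order. A related interpolation for independent samples is due to Cheng and Montanari (2024).

For $H\succeq0$ put $Q_H=(\lambda I+H_{xx})^{-1}$, $W_H=H_{yx}Q_H$, and
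$$\Phi(H)=\begin{pmatrix}-Q_H&W_H^\top\\ W_H&H_{yy}-W_HH_{xy}\end{pmatrix},\qquad \Pi_H=\begin{pmatrix}Q_H&-W_H^\top\\0&I\end{pmatrix}.$$
Then $\|Q_H\|\le1/\lambda$, $\|W_H\|^2\le\|H_{yy}\|/\lambda$, and
$$\mathcal V(H):=\min_W\{q_H(W)+\lambda\|W\|_F^2/d\}=d^{-1}\operatorname{tr}\Phi(H)_{yy},$$
with minimizer $W_H$. If the matrix $\mathbf U$ has first $N$ rows $\mathbf X$, Woodbury's identity gives
$$\Phi(H+\mathbf U\mathbf U^\top)-\Phi(H)=\Pi_H^\top\mathbf U\,(I+\mathbf X^\top Q_H\mathbf X)^{-1}\,\mathbf U^\top\Pi_H. \tag{11}$$

**Step 1: the deterministic equations.** For $\theta\in[0,1]$ let
$$F_\theta(\eta)=1+n^{-1}\operatorname{tr}\big(S_{xx}\,Q_{\langle(\theta+1/\eta)S\rangle}\big).$$
This map is increasing in $\eta$, and its values are even, uniformly bounded, and uniformly Lipschitz. Iteration from $\eta=1$ therefore converges to a fixed point $\eta_\theta$.

For $a\ge1$ we have $F_\theta(a\eta)-1\le a(F_\theta(\eta)-1)$. Applying this at a maximum of $\eta/\eta_\theta$ and at a maximum of $\eta_\theta/\eta$ gives
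$$\|\eta-\eta_\theta\|_\infty\le C\|F_\theta(\eta)-\eta\|_\infty\qquad(\eta\ge1). \tag{12}$$
In particular, the fixed point is unique.

The derivative of $F_\theta$ at $\eta=\eta_\theta$ is the positive operator $\mathcal Kh=n^{-1}\operatorname{tr}(S_{xx}Q\langle hS_{xx}/\eta^2\rangle Q)$, where $Q$ is the resolvent in $F_\theta(\eta)$. It satisfies $\mathcal K\eta\le\eta-1\le(1-c)\eta$, so $\|(I-\mathcal K)^{-1}\|\le C$. Equation (4) reads $(I-\mathcal K)(\eta^2\chi)=\eta^2$ at $\theta=0$, and hence has a unique solution.

By the implicit function theorem, $\theta\mapsto\eta_\theta$ has two derivatives bounded uniformly in $n$. The derivative of $\theta+1/\eta_\theta$ at zero solves (4). Consequently $\overline{\mathcal V}(\theta):=\mathcal V(\langle(\theta+1/\eta_\theta)S\rangle)$ satisfies
$$|\overline{\mathcal V}(\theta)-\overline{\mathcal V}(0)-\theta\,\mathcal R(S)|\le C\theta^2. \tag{13}$$

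**Step 2: one block.** Fix $\theta$ and write $\eta=\eta_\theta$ and $M=\langle S/\eta\rangle$. Fix a block length $b$ and put $b'=\lfloor\sqrt b\rfloor$, $J=\lfloor n/(b+b')\rfloor$, and $t_j=(j-1)(b+b')$. Define
$$\mathbf U_j=n^{-1/2}(U_{t_j+b'+1},\dots,U_{t_j+b'+b}),\qquad H_j=\theta\Gamma_0+\sum_{i\le j}\mathbf U_i\mathbf U_i^\top+\Big(1-\frac jJ\Big)M.$$
The matrix $H_j'=H_j-\mathbf U_j\mathbf U_j^\top=H_{j-1}-M/J$ is positive semidefinite and $\mathcal F_{t_j}$-measurable. Below, $\epsilon$ denotes numbers, uniform in $j$, with $\lim_b\limsup_n\epsilon=0$.

Let $\Theta_0$ be deterministic and symmetric with $\|\Theta_0\|\le C$. Set
$$\Theta=\Pi_{H_j'}\Theta_0\Pi_{H_j'}^\top,\qquad \phi=n^{-1}\operatorname{tr}(\Theta S),\qquad \eta^{(j)}=1+n^{-1}\operatorname{tr}(Q_{H_j'}S_{xx}).$$
We work on an event $\mathcal E_j\in\mathcal F_{t_j}$ on which $\|\Theta\|\le C$. By (11),
$$\operatorname{tr}\Theta_0\big(\Phi(H_j)-\Phi(H_j')\big)=\operatorname{tr}\big[(I+\mathbf X_j^\top Q_{H_j'}\mathbf X_j)^{-1}\,\mathbf U_j^\top\Theta\mathbf U_j\big]. \tag{14}$$

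By (2), the matrices $I+\mathbf X_j^\top Q_{H_j'}\mathbf X_j$ and $\mathbf U_j^\top\Theta\mathbf U_j$ differ from the $b\times b$ Toeplitz matrices with symbols $\eta^{(j)}$ and $\phi$ by at most $b^2(Ce^{-cb'}+o(1))$ in expected trace norm. Both inverted matrices dominate $I$, and the Toeplitz matrix of $\phi$ is bounded. Replacing the two matrices in (14) thus costs $b\epsilon$.

By Szegő's theorem for products and inverses (Gray, 2006), the resulting trace is $b\langle\phi/\eta^{(j)}\rangle+o(b)$. The error is uniform because the symbols lie in a fixed compact set of continuous functions.

Applying (11) to $\mathbf U=(M/J)^{1/2}$ gives
$$\operatorname{tr}\Theta_0\big(\Phi(H_{j-1})-\Phi(H_j')\big)=(n/J)\langle\phi/\eta\rangle+O(N/J^2).$$
Subtracting, and writing $\delta_j=\mathbb E\langle|\eta^{(j)}-\eta|\rangle$, we obtain
$$\mathbb E\,\mathbf 1_{\mathcal E_j}\big|\operatorname{tr}\Theta_0\big(\Phi(H_j)-\Phi(H_{j-1})\big)\big|\le Cb\,(\delta_j+\epsilon). \tag{15}$$

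**Step 3: summation.** Take $\Theta_0=\operatorname{Re}S_{xx}(\omega)\oplus0$. Then $\Theta$ is always bounded. Since $\eta=1+n^{-1}\operatorname{tr}(Q_{H_0}S_{xx})$ and $\|Q_{H_j'}-Q_{H_{j-1}}\|\le C/J$, summing (15) gives
$$\delta_j\le\frac{Cb}n\sum_{i<j}\delta_i+\epsilon.$$
As $Jb\le n$, Gronwall's lemma yields $\max_j\delta_j\le\epsilon$.

Now take $\Theta_0=0\oplus I$ and $\mathcal E_j=\{\|\sum_{t\le t_j}Y_tY_t^\top\|\le Cn\}$. These events contain the event $\mathcal E$ of Definition 1(i). Summing (15) gives $\mathbb E\mathbf 1_{\mathcal E}|\mathcal V(H_J)-\overline{\mathcal V}(\theta)|\le\epsilon$.

Let $\widehat{\mathcal V}(\theta)=\mathcal V(\theta\Gamma_0+n^{-1}\sum_{t\le n}U_tU_t^\top)$. Using $W_{H_J}$ as a competitor shows that, on $\mathcal E$,
$$0\le\widehat{\mathcal V}(\theta)-\mathcal V(H_J)\le\frac C{nd}\sum_{t\text{ in no block}}\|U_t\|^2.$$
The right side has mean at most $\epsilon$. Letting $b\to\infty$ proves that $\widehat{\mathcal V}(\theta)-\overline{\mathcal V}(\theta)\to0$ in probability.

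**Step 4: the risk.** Moving from $\widehat W$ to $\widehat W+E$ raises the penalized training error by at least $\lambda\|E\|_F^2/d$. It lowers $q_{\Gamma_0}$ by at most $2(\|\Gamma_0\|q_{\Gamma_0}(\widehat W)/d)^{1/2}\|E\|_F$. Hence
$$(1-C\theta)\,\theta\, q_{\Gamma_0}(\widehat W)\le\widehat{\mathcal V}(\theta)-\widehat{\mathcal V}(0)\le\theta\, q_{\Gamma_0}(\widehat W).$$
Combining this with Step 3 and (13), and letting $\theta\to0$ after $n\to\infty$, gives $q_{\Gamma_0}(\widehat W)-\mathcal R(S)\to0$.

Finally, (2) with deterministic $\Theta$ and large $k=l$ shows that $\|n^{-1}\sum_t\mathbb EU_tU_t^\top-\Gamma_0\|_1=o(N)$. Since $\|\widehat W\|\le C$ on $\mathcal E$, we get $R(\widehat W)-q_{\Gamma_0}(\widehat W)\to0$. $\blacksquare$

### 5.3 Proof of Corollary 3

Iterating the contraction shows that $U_t$ satisfies the Lipschitz bound of Assumption 1 with other constants. Let $\mathcal F_t$ be generated by the innovations up to time $t$, and let $U^{(k)}=\mathbb E[U_{t+k}\mid\xi_{t+1},\dots,\xi_{t+k}]$. This vector is centered and independent of $\mathcal F_t$.

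For unit vectors $x$, the Poincaré inequality gives
$$\mathbb E(x^\top U_t)^2\le C,\qquad \mathbb E\big(x^\top(U_{t+k}-U^{(k)})\big)^2\le Ce^{-ck}.$$
Thus $\|\Gamma_k\|\le Ce^{-ck}$, $\mathbb E\|U_t\|^2\le CN$, and $\mathbb E\|U_{t+k}-U^{(k)}\|^2\le CNe^{-ck}$. Given $\mathcal F_t$, the form $U^{(l)\top}\Theta U^{(k)}$ has variance $O(N)$, again by Poincaré. Together with (10), these bounds give (2). $\blacksquare$

### 5.4 Proof of Lemma 4

**Lag zero.** Let
$$\Psi(V)=s^2\mathbb E\|z_0\|^2+\frac{g^2}m\sum_i\mathbb E\sigma(\sqrt V\zeta+u_0^i)^2.$$
This function is positive, bounded, and Lipschitz on $[0,\infty)$. We claim that
$$-\tfrac12\le V\Psi'(V)/\Psi(V)<1\qquad(V>0). \tag{16}$$
For fixed $u$ we have $V\partial_V\mathbb E\sigma(\sqrt V\zeta+u)^2=\frac12\mathbb E[(\zeta^2-1)\sigma(\sqrt V\zeta+u)^2]$, which gives the lower bound.

For the upper bound it suffices to show that $\mathbb E[(\zeta^2-3)\varsigma(\zeta+y)^2]<0$ for $y\ge0$, where $\varsigma(x)=\sigma(\sqrt Vx)$. Since $\varsigma^2$ is even, this expectation equals $\int_0^\infty\varsigma^2K$ for a kernel $K(x)$ that has the sign of
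$$x^2+y^2-3-2xy\tanh(xy).$$
This expression is convex in $x^2$, because $x\tanh x=\sum_{k\ge0}2x^2/(x^2+\pi^2(k+\frac12)^2)$. It tends to infinity, and $\int_0^\infty K=-2$. So $\{K<0\}$ is a nonempty bounded interval.

Let $a+bx$ be the secant of $\varsigma$ through the endpoints of this interval. Then $a,b\ge0$, and they are not both zero. By concavity, $\varsigma$ lies above the secant inside the interval and below it outside. With $\varphi$ the normal density, it follows that
$$\int_0^\infty\varsigma^2K\le\mathbb E\big[(\zeta^2-3)(a+b|\zeta+y|)^2\big]=-2a^2-2b^2y^2+4ab\big(\varphi(y)-\mathbb E|\zeta+y|\big)\le0.$$
If $b>0$, the first inequality is strict because $\varsigma$ is bounded. If $b=0$, the second is strict. This proves (16).

By (16), $\Psi$ is a strict contraction in the coordinate $\log V$ on compact sets. It therefore has a unique fixed point $v_0>0$, with $|\Psi'(v_0)|<1$, and its iterates converge to $v_0$ uniformly on $[0,\infty)$.

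**Other lags.** Let $v_0\Psi_h(\varrho)$ be the right side of (5) when $a_h^i,a_0^i$ have variance $v_0$ and correlation $\varrho$. Let $f_k(u)$ be the normalized Hermite coefficients of $\sigma(u+\sqrt{v_0}\,\cdot)$, taken componentwise. Mehler's formula gives $\Psi_h(\varrho)=\sum_kb_{h,k}\varrho^k$, where
$$v_0b_{h,k}=\frac{g^2}m\mathbb E[f_k(u_h)^\top f_k(u_0)]\quad(k\ge1),\qquad v_0b_{h,0}=\mathbb E[\Omega_h^\top\Omega_0],\quad \Omega_t=\Big(sz_t,\frac g{\sqrt m}f_0(u_t)\Big).$$
We have $|b_{h,k}|\le b_{0,k}$ and $\sum_kb_{0,k}=1$.

The sequence $\Omega$ is stationary, centered, and finitely dependent. It is nonzero because $f_0$ is odd and strictly increasing. For $h\ne0$ it therefore cannot satisfy $\Omega_h=\pm\Omega_0$, so $|b_{h,0}|<b_{0,0}$.

There are only finitely many distinct maps $\Psi_h$. Those with $h\ne0$ thus send the complex unit disc into a disc of some radius $c_0<1$. By the Schwarz–Pick lemma they contract the hyperbolic metric by the factor $c_0$. They are also Lipschitz on $[-1,1]$, so their iterates satisfy
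$$\operatorname{Lip}_{[-1,1]}(\Psi_h^{\circ k})\le Cc_0^k\qquad(h\ne0). \tag{17}$$

This gives existence and uniqueness of $v_h$. Iterating (5) from $v_0\mathbf 1_{h=0}$ produces autocovariance sequences, so the limit is one too. For $|h|>p$, independence gives $b_{h,0}=0$ and $b_{h,1}=\rho^2$. Hence $v_h=0$ and $\rho<1$. $\blacksquare$

### 5.5 Proof of Theorem 5

We show that the network has effective spectrum $S^\circ$. In this subsection $a_t,u_t,w_t$ denote the network's own vectors
$$a_t=AX_{t-1}+\mathbf C_1Z_t,\qquad u_t=(I_d\otimes\mathbf C_0)Z_t,\qquad w_t=X_t-Da_t.$$
The splitting of $X_t$ into a linear response and a residual follows Shen and Hu (2025) and Clark (2026).

Write $a_t=B\widetilde X_t$, where $\widetilde X_t=(gX_{t-1},s\sqrt m\,Z_t)$ and $B$ has independent $\mathcal N(0,1/N)$ entries. The coordinates of every vector are grouped by channel.

#### 5.5.1 Properties of the weights

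Call a matrix *local* if it is block diagonal with $d$ blocks of a fixed, possibly rectangular, size. Let $[M]$ be the local part of $M$. A *word* is a product of letters $B,B^\top$ and bounded local matrices.

For a word $M$, define a local matrix $M^\natural$ as follows. Take a noncrossing pairing of the letters that matches each $B$ with a $B^\top$. Repeatedly replace an innermost pair $BLB^\top$ or $B^\top LB$ by $\tau(L)I$. Then sum over all such pairings. This is the usual rule for Gaussian matrices over a diagonal algebra (Shlyakhtenko, 1996). We need it uniformly in the local factors, because these will depend on $B$.

**Lemma 8.** *Each of the following holds with probability tending to one.*

*(i) $\|B\|\le C$, and $\|(DA)^k\|\le Ce^{-ck}$ for all $k$.*

*(ii) For a fixed pattern of letters and block sizes, $\|[M]-M^\natural\|_F\le N^{1/3}$ for all choices of local factors of norm at most one.*

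*(iii) For each sufficiently large fixed $k$ there is a constant $\varepsilon>0$ such that $\|D_kA\cdots D_1A\|\le\frac14$ for all diagonal $D_i$ with $\|D_i\|\le\|\sigma'\|_\infty$ and $\|D_i-D\|_F\le\varepsilon\sqrt N$.*

**Proof.** (i) The bound on $B$ is standard. View $A$ as an $m\times m$ array of independent $d\times d$ Gaussian matrices. By Schultz (2005), the norm of a polynomial in independent real Gaussian matrices with entry variance $1/d$ converges to the norm of the same polynomial in free circular elements.

Each block of $(DA)^k$ is a homogeneous polynomial of degree $k$, without adjoints, whose squared coefficients sum to at most $\rho^{2k}$. On Fock space it splits into $k+1$ terms according to the number of creation operators, and each has norm at most $\rho^k$. The limiting norm of $(DA)^k$ is thus at most $m^2(k+1)\rho^k$. Choose $k$ making this less than $\frac12$ and use submultiplicativity.

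(ii) Fix the local factors. Gaussian integration by parts gives
$$\mathbb E[BM]=\sum_{M=M_1B^\top M_2}\mathbb E[\tau(M_1)M_2]+\frac1N\sum_{M=M_1BM_2}\mathbb E[M_1^\top M_2],$$
and likewise for $B^\top M$. By Poincaré, $\operatorname{Var}\tau(M_1)=O(N^{-2})$, so induction gives $\|\mathbb EM-M^\natural\|=O(1/N)$. Each entry of $M$ has variance $O(1/N)$. Hence $\|[M]-M^\natural\|_F$ has a bounded second moment.

This quantity is a Lipschitz function of $B$ on the convex set $\{\|B\|\le C\}$. By concentration, it exceeds $N^{1/4}$ on that set with probability at most $2e^{-cN^{3/2}}$. The local factors have $O(N)$ entries and admit a $1/N$-net of size $e^{O(N\log N)}$. A union bound finishes the proof.

(iii) Let $M=A(DA)^l$, so that $M^\natural=0$. For fixed unit vectors $x,y$, the same argument bounds the probability of $\{|x^\top My|>\delta,\ \|B\|\le C\}$ by $2e^{-c_l\delta^2N}$ for large $N$. A union bound over nets of $\varepsilon N$-sparse vectors shows that all submatrices of $M$ of order $\varepsilon N$ have norm $O(\delta)$, if $\varepsilon$ is small.

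The matrix $E_i=D_i-D$ has at most $\varepsilon N$ entries larger than $\sqrt\varepsilon$ in modulus. So $\|E_iME_j\|$ is uniformly small when $\varepsilon$ is small.

Expand the product in the $E_i$. By (i), the terms with at most one $E_i$ contribute at most $Cke^{-ck}$. Every other term contains a factor $E_iME_j$. Choose $k$ first and then $\varepsilon$. $\blacktriangledown$

By passing to subsequences, we may fix a sequence of weights for which each of these countably many statements holds for large $n$. Below, $M\approx M'$ means $\|M-M'\|_F=o(\sqrt N)$.

Call $P=BL_1BL_2\cdots BL_l$ *ascending of length $l$*, and regard a local matrix as having length zero. In a noncrossing pairing, the letters between two partners contain equally many $B$ and $B^\top$. Lemma 8(ii) therefore has two consequences.

**(a)** If $P=BP_1$ and $P'=BP_1'$ are ascending, then $[PP'^\top]\approx\tau(P_1P_1'^\top)I$. Indeed, only the nested pairing can occur.

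**(b)** Let $M=P\widetilde P^\top$ and $M'=P'\widetilde P'^\top$, where $P,P'$ are ascending of length $l\ge1$ and $\widetilde P,\widetilde P'$ are ascending of length $\tilde l\le l$. For bounded local $L$,
$$\big[(M-M^\natural)L(M'-M'^\natural)^\top\big]\approx\text{a bounded multiple of }I.$$
To see this, consider the first letter of $MLM'^\top$. If it is paired with the last letter, the contribution is a multiple of $I$. Otherwise $\tilde l=l$ and it is paired with the last letter of $M$. That contribution is $M^\natural L(M'^\natural)^\top$, which the centering cancels.

#### 5.5.2 The conditional law of one channel

Let $\mathcal F_0$ be trivial and, for $t\ge1$, let $\mathcal F_t$ be generated by all innovations up to time $t$. Fix $t$ and a horizon $K$, condition on $\mathcal F_t$, and write $X_k$ for $X_{t+k}$, and similarly for the other processes.

Until the end of Section 5.5, expectations are conditional. Errors $o(1)$ may depend on $K$, but they are uniform in $t$ and in the past. The constants $C,c$ do not depend on $K$.

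We also allow a *replica*: a second trajectory that shares the innovations up to some time and then uses independent ones. An index $k$ may refer to either trajectory.

All variables are functions of a standard Gaussian vector $\xi=(\xi^j)_{j\le d}$ with boundedly many coordinates per channel. By the chain rule, $\nabla a_k$ is a sum of at most $K$ ascending words. Their local factors are bounded and are Lipschitz in $\xi$ for the Frobenius norm, with constants that depend on $K$ but not on the past.

For $p<k,l\le K$ put
$$V_{kl}=N^{-1}\operatorname{tr}\operatorname{Cov}(\widetilde X_k,\widetilde X_l)=s^2d^{-1}\mathbb E[Z_k^\top Z_l]+g^2\tau(\operatorname{Cov}(X_{k-1},X_{l-1})).$$
Let $\boldsymbol\zeta=(\zeta_k^i)_{i\le m,\ p<k\le K}$ be centered Gaussian and independent of $\xi$, with $\mathbb E\zeta_k^i\zeta_l^{i'}=\mathbf 1_{i=i'}V_{kl}$. Let $\mathbf a^j$ collect the coordinates of these $a_k$ that belong to channel $j$.

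**Lemma 9.** *If $\phi$ is $C^2$ and its Hessian grows at most linearly, then*
$$\frac1d\sum_j\big|\mathbb E\phi(\mathbf a^j,\xi^j)-\mathbb E\phi(\mathbb E\mathbf a^j+\boldsymbol\zeta,\xi^j)\big|=o(1).$$

**Proof.** We use a Stein kernel, as in Chatterjee (2009). Let $F^j=(\mathbf a^j-\mathbb E\mathbf a^j,\xi^j)$ and
$$\mathcal S^j=\int_0^1\nabla F^j(\xi^\alpha)\nabla F^j(\xi)^\top d\alpha.$$
The $(\xi,\xi)$ block of $\mathcal S^j$ is the identity. The mixed blocks are diagonal blocks of sums of ascending words or their transposes, and $[P]\approx0$ for such words.

By (a), the $(a_k,a_l)$ blocks are, in mean square over $j$, within $o(1)$ of
$$\int_0^1\tau\big(\nabla\widetilde X_k(\xi^\alpha)\nabla\widetilde X_l(\xi)^\top\big)\,d\alpha\cdot I_m.$$
The scalar here is $O(N^{-1/2})$-Lipschitz in $(\xi,\xi')$ and has mean $V_{kl}$ by (9). Thus $d^{-1}\sum_j\mathbb E\|\mathcal S^j-\mathcal S\|^2=o(1)$, where $\mathcal S$ is the covariance of $(\boldsymbol\zeta,\xi^j)$.

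Let $F^*\sim\mathcal N(0,\mathcal S)$ be independent. By (9), the derivative in $\theta$ of
$$\mathbb E\phi\big((\mathbb E\mathbf a^j,0)+\sqrt\theta F^j+\sqrt{1-\theta}F^*\big)$$
is $\frac12\mathbb E\operatorname{tr}((\mathcal S^j-\mathcal S)\nabla^2\phi)$. Integrate over $\theta\in[0,1]$ and apply Cauchy–Schwarz, using $\sum_j\mathbb E\|\mathbf a^j\|^2=O(N)$. $\blacktriangledown$

#### 5.5.3 Control along the whole sample

Put $\bar x_k=\mathbb EX_k$ and, for $k>p$,
$$V_k=V_{kk},\qquad e_k=\|\bar x_{k-1}\|/\sqrt N+|V_k-v_0|.$$
Note that $\mathbb Ea_k=A\bar x_{k-1}$. Let $\psi_V$ act on each neuron by $y\mapsto\mathbb E\sigma(y+\sqrt V\zeta+u)$, where $u$ is that neuron's coordinate of $u_k$. This function is odd, and its analogue for $\sigma^2$ is even. Lemma 9 therefore gives
$$\bar x_k=\psi_{V_k}(A\bar x_{k-1})+o(\sqrt N),\qquad V_{k+1}=\Psi(V_k)+O(\|\bar x_{k-1}\|^2/N)+o(1). \tag{18}$$

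**Local stability.** By (18), $e_{k+1}\le Ce_k+o(1)$. We can write $\psi_{V_k}(A\bar x_{k-1})=D_kA\bar x_{k-1}$, where $D_k$ is diagonal, $\|D_k\|\le\|\sigma'\|_\infty$, and $\|D_k-D\|_F\le Ce_k\sqrt N$.

Apply Lemma 8(iii) to the first recursion in (18), and $|\Psi'(v_0)|<1$ to the second. We obtain $k_*$ and $\varepsilon_0>0$, independent of $K$, such that $e_k\le\varepsilon_0$ implies $e_{k+k_*}\le e_k/2+o(1)$.

For an integer $k_0>p$ chosen below, call the time $t$ *good* if $e_{k_0}\le\varepsilon_0$. This event belongs to $\mathcal F_t$. At a good time,
$$e_k\le C\varepsilon_0e^{-c(k-k_0)}+o(1)\qquad(k\ge k_0), \tag{19}$$
with $C,c$ independent of $k_0$. After shrinking $\varepsilon_0$, we have $V_k\ge v_0/2$ for these $k$.

Let $\varrho_{kl}=V_{kl}/\sqrt{V_kV_l}$. Lemma 9, applied to products of two activations, gives for $k,l\ge k_0$
$$\varrho_{k+1,l+1}=\Psi_{k-l}(\varrho_{kl})+O(e_k+e_l)+o(1). \tag{20}$$
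For two replicas whose inputs have become independent, (20) holds with $\Psi_{p+1}$ in place of $\Psi_{k-l}$.

**Good times propagate.** By sign symmetry, $\bar x_k=0$ when $t=0$. The iterates of $\Psi$ converge uniformly to $v_0$, so time $0$ is good if $k_0$ is large.

Let $t$ be good and $h\ge k_0$, and let a replica branch after time $t+h$. Its inputs are independent of the original ones from step $h+p+1$ onward. Put $k=h+k_0$ and $\bar x'=\mathbb E[X_{k-1}\mid\mathcal F_{t+h}]$. The covariance $V$ between the two replicas at step $k$ is
$$\Delta=g^2N^{-1}\big(\mathbb E\|\bar x'\|^2-\|\bar x_{k-1}\|^2\big).$$
Since $\Psi_{p+1}(0)=0$, the estimates (17), (19), and (20) give
$$\Delta\le Cc_0^{k_0}+Ce^{-c(h-k_0)}+o(1).$$

Let $V'$ be the value of $V_{k_0}$ computed at time $t+h$. The law of total variance gives $\mathbb EV'=V_k-\Delta$. We can therefore choose $k_0$, and then $k_1$, so that
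$$\mathbb E\|\bar x'\|/\sqrt N+|\mathbb EV'-v_0|\le\varepsilon_0/2\qquad(k_1\le h\le2k_1).$$
Both $\|\bar x'\|/\sqrt N$ and $V'$ are $O(N^{-1/2})$-Lipschitz in $\xi$. Hence $t+h$ is good with conditional probability at least $1-Ce^{-cN}$.

Every integer $t\ge k_1$ is a sum of integers in $[k_1,2k_1]$. By a union bound, all times in $[k_1,n]$ are good with probability at least $1-Cne^{-cN}$.

From now on $k_0$ is fixed. At a good time, (17), (19), and (20) yield
$$e_k+e_l+|V_{kl}-v_{k-l}|\le\delta_{kl}\qquad(k,l\ge k_0), \tag{21}$$
where $\delta_{kl}$ denotes any quantity of the form $Ce^{-c\min(k,l)}+o(1)$.

#### 5.5.4 Conditional second moments

Let $\Xi_k=(w_k,Z_k,Y_k)$, and let $\Lambda_h$ be the autocovariance of the single-channel process $(w,z,y)$ of Section 4.2. We claim that, at a good time and for $k,l\ge k_0$,
$$\big\|\mathbb E\,\Xi_k\Xi_l^\top-I_d\otimes\Lambda_{k-l}\big\|_1\le\delta_{kl}N. \tag{22}$$

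For the local part, apply Lemma 9 to products of two coordinates of $\Xi$ in one channel. Then use (21) to remove the means and to replace the covariances $V$ by $v$.

For the nonlocal part, put $\bar D_k=\mathbb E\operatorname{diag}\sigma'(a_k+u_k)$. Let $\widehat\Xi_k$ be $(X_k-\bar D_ka_k,Z_k,Y_k)$ minus its mean. Lemma 9 gives
$$\|\bar D_k-D\|_F^2\le(Ce_k^2+o(1))N,\qquad \sum_{i\le N}|\operatorname{Var}(a_k)_i-V_k|=o(N).$$
With (18), these imply $\mathbb E\|\Xi_k-\widehat\Xi_k\|^2\le(Ce_k^2+o(1))N$. Taking the local part does not increase the trace norm. By (10), it therefore suffices to show that the nonlocal part of $\operatorname{Cov}(\widehat\Xi_k,\widehat\Xi_l)$ is $o(\sqrt N)$ in Frobenius norm.

Up to a local matrix and zero rows, $\nabla\widehat\Xi_k$ equals $E_k\nabla a_k$, where $E_k=\operatorname{diag}\sigma'(a_k+u_k)-\bar D_k$ has mean zero. Expand the covariance by (9). Up to transposition and zero padding, each term that is not local has the form $\mathbb E[EML]$. Here $E$ is $E_k$ or $E_l$, the matrix $L$ is bounded and local, and $M$ is as in (b). The transposition is used to put the longer ascending word on the left.

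Replacing $M$ by $M-M^\natural$ changes only the local part. With primes denoting an independent copy, (b) gives
$$\big\|\mathbb E[E(M-M^\natural)L]\big\|_F^2=\mathbb E\operatorname{tr}\Big(E'E\,\big[(M-M^\natural)LL'^\top(M'-M'^\natural)^\top\big]\Big)\le C_K\,\mathbb E|\operatorname{tr}E'E|+o(N).$$
The variable $\operatorname{tr}E'E$ has mean zero and is $O(\sqrt N)$-Lipschitz. The right side is thus $o(N)$, which proves (22).

The network satisfies $X_k=DAX_{k-1}+D\mathbf C_1Z_k+w_k$ exactly. Iterate this identity, and also (6), for $\lfloor k/2\rfloor$ steps. By Lemma 8(i), the remainders have mean square at most $CNe^{-ck}$, and the coefficients have summable norms. Then (10) and (22) give
$$\|\mathbb EU_kU_l^\top-\Gamma^\circ_{k-l}\|_1\le\delta_{kl}N\qquad(k,l\ge2k_0),$$
where the $\Gamma_h^\circ$ are the coefficients of $S^\circ$. These decay exponentially, by Lemma 8(i) and because $\Lambda_h=0$ for $|h|>p$.

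By Poincaré, $U_l^\top\Theta U_k$ has conditional variance $O(N)$. This proves the bound in (2) at good times for $k,l\ge2k_0$. The remaining cases are as follows.

- For $t\ge k_1$, the event that $t$ is not good contributes $o(1)$, since the conditional second moments of $U_k$ are at most $CN$ for $k>p$.
- For $t<k_1$ and large $\min(k,l)$, condition on $\mathcal F_{k_1}$ instead.
- For bounded $\min(k,l)$, enlarge $C$ and use the unconditional bound $\mathbb E\|U_t\|^2\le CN$.

Theorem 2 now applies conditionally on the weights, and dominated convergence completes the proof. $\blacksquare$

### 5.6 Proof of Theorem 6

Here $v_h=0$ for $h\ne0$, so $w$ is serially independent. Its covariance $\Lambda$ is positive definite, because its coordinates are independent and nonconstant given $u$. The covariances of (6) are
$$\Sigma:=\Gamma^\circ_{0,xx}=\sum_{j\ge0}(DA)^j(I_d\otimes\Lambda)\big((DA)^j\big)^\top,\qquad \Gamma^\circ_{0,xy}=\sum_{j=0}^p(DA)^j(I_d\otimes\beta_j),$$
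and $\Gamma^\circ_{h,xx}=(DA)^h\Sigma$ for $h\ge0$. Put
$$T^{(n)}(\kappa)=\tau\big(\kappa\Sigma(\Sigma+\kappa)^{-1}\big),\qquad \mathcal M^{(n)}(\kappa)=d^{-1}\operatorname{tr}\big(\Gamma^\circ_{0,yx}(\Sigma+\kappa)^{-1}\Gamma^\circ_{0,xy}\big).$$

**Step 1: $\eta$ and $\chi$ become constant.** A word with unequal numbers of $B$ and $B^\top$ has no pairing. By Lemma 8, truncation of $\Sigma$, and polynomial approximation, $\tau(\Gamma^\circ_{h,xx}\phi(\Sigma))\to0$ for $h\ne0$ and continuous $\phi$.

Let $\kappa^{(n)}$ solve $\kappa=\lambda+(N/n)T^{(n)}(\kappa)$. The constants
$$\kappa^{(n)}/\lambda\qquad\text{and}\qquad \big(1-(N/n)(T^{(n)})'(\kappa^{(n)})\big)^{-1}$$
are bounded and solve (3) and (4) up to uniform errors $o(1)$. By (12) and the bound on $(I-\mathcal K)^{-1}$, they approximate $\eta$ and $\chi$ uniformly. Thus $\mathcal R(S^\circ)$ is, up to $o(1)$, the expression for $R_*$ in (8) formed with $T^{(n)}$, $\mathcal M^{(n)}$, and $\kappa^{(n)}$.

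**Step 2: independent layers.** Truncate $\Sigma$ at $j=J$, with an error of at most $Ce^{-cJ}$. The terms of $\mathcal M^{(n)}$ that involve $\beta_j$ and $\beta_{j'}$ with $j\ne j'$ tend to zero, as in Step 1. After polynomial approximation, all remaining traces involve products of matrices $(DA)^jL((DA)^j)^\top$ with $L$ local.

Read $A$ as an up step and $A^\top$ as a down step. A noncrossing pairing only matches steps at the same height. The limits are therefore unchanged if $(DA)^j$ is replaced by $DA_1\cdots DA_j$, with independent copies $A_i$ of $A$. The truncated covariance becomes $\Sigma_0$, where
$$\Sigma_j=DA_{j+1}\Sigma_{j+1}A_{j+1}^\top D+I_d\otimes\Lambda,\qquad \Sigma_{J+1}=0.$$
By the pairing formula, the following limits exist and are deterministic:
$$\kappa_0=\kappa,\qquad \kappa_{j+1}^{-1}=\lim g^2\tau\big(D^2(\Sigma_j+\kappa_j)^{-1}\big),\qquad T_j=\lim\tau\big(\kappa_j\Sigma_j(\Sigma_j+\kappa_j)^{-1}\big).$$

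For bounded $\Theta$ independent of $A_{j+1}$, and with $Q_j$ as in (7), we have
$$\tau\Big(\Theta\big((\Sigma_j+\kappa_j)^{-1}-I_d\otimes Q_j\big)\Big)\to0,$$
$$\tau\Big(\Theta\big(A_{j+1}^\top D(\Sigma_j+\kappa_j)^{-1}DA_{j+1}-(\Sigma_{j+1}+\kappa_{j+1})^{-1}\big)\Big)\to0.$$
The first relation is the deterministic equivalent for separable sample covariance matrices (Rubio and Mestre, 2011), applied conditionally on $\Sigma_{j+1}$. For the second, diagonalize $\Sigma_{j+1}$ using the rotation invariance of $A_{j+1}$. The Sherman–Morrison formula gives the diagonal entries. The off-diagonal entries have mean zero by sign symmetry of the columns, and the trace concentrates by Poincaré.

The first relation shows that $(\kappa_j,T_j)$ solves (7). Applying the second $j$ times and then the first shows that the $j$-th term of $\mathcal M^{(n)}$, with the truncated covariance, tends to $\beta_j^\top Q_j\beta_j$.

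For uniqueness, note that
$$T_j=m^{-1}\operatorname{tr}\big(\kappa_j^{-1}I+(\Lambda+g^2T_{j+1}D_0^2)^{-1}\big)^{-1}.$$
Thus $T_j$ and $\kappa_{j+1}$ are increasing and homogeneous of degree one in $(\Lambda,\kappa_j,T_{j+1})$, and they increase strictly when $\Lambda$ is scaled up. If the largest ratio between corresponding coordinates of two solutions were $a>1$, every ratio would be strictly less than $a$, a contradiction.

**Step 3: conclusion.** Letting $J\to\infty$ gives $T^{(n)}\to T$ and $\mathcal M^{(n)}\to\mathcal M$. These functions are analytic and locally uniformly bounded on $\operatorname{Re}\kappa>0$, so their derivatives converge too. Since $T$ is nonnegative, concave, and bounded, the root $\kappa$ is unique, and $\gamma T'(\kappa)\le\gamma T(\kappa)/\kappa<1$. Theorem 5 now gives the limit of the risk.

The minimum $\widehat{\mathcal V}(0)$ of Section 5.2 converges to $(\lambda/\kappa)(\mathbb Ey_0^2-\mathcal M(\kappa))$. It is concave in $\lambda$, so its derivative $\|\widehat W\|_F^2/d$ converges as well. The limit of the training error follows from $\widehat R_n(\widehat W)=(1-\lambda\partial_\lambda)\widehat{\mathcal V}(0)$ and $d\kappa/d\lambda=(1-\gamma T')^{-1}$. $\blacksquare$

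### 5.7 Proof of Corollary 7

From (7), $T_j\le m^{-1}\operatorname{tr}\Lambda+\rho^2T_{j+1}$, so $T_j\le C$ uniformly in $J$. Hence
$$(\kappa_j+C)^{-1}I\preceq Q_j\preceq\kappa_j^{-1}I,\qquad \kappa_j\le\rho^2\kappa_{j+1}\le\kappa_j+C.$$
For the delay task it follows that $\mathcal M(\kappa)$ lies between two positive multiples of $\rho^{2j}$. The definition of $\mathcal M^{(n)}$ gives $0\le-\kappa\mathcal M'\le\mathcal M$. The first claim now follows from (8), with $R_\infty=\mathbb Ey_0^2/(1-\gamma T')$.

For the second claim, parametrize $g$ by $v=v_0$ through $g^2=v/\mathbb E\sigma(a_0+u_0)^2$. By (16) this is an increasing bijection of $(0,\infty)$. Moreover, $\rho^2$ is the squared correlation of $a_0$ and $\sigma(a_0+u_0)$. It stays away from one if $\varepsilon\to0$ while $v$ stays away from zero, including the case $v\to\infty$.

When $v,\varepsilon\to0$, the expansion $\tanh x=x-x^3/3+O(|x|^5)$ gives
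$$1-\rho^2=\frac{\mathbb Ew_0^2}{\mathbb E\sigma(a_0+u_0)^2}=\frac{\varepsilon^2+\frac23v^3}{v+\varepsilon^2}\,(1+o(1)).$$
Maximizers of $\rho$ therefore exist for small $\varepsilon$ and satisfy $v\sim v_*:=(3\varepsilon^2/4)^{1/3}$. For $v$ of order $v_*$, the same expansion gives $g=1+v+o(v)$ and
$$g^2\,\mathbb E\sigma'(a_0+u_0)^2-1=\tfrac43v^2-\varepsilon^2/v+o(v^2).$$
The right side changes sign at some $v\sim v_*$. $\blacksquare$
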